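\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Optimal Gradient Codes with Constant Field Size and Logarithmic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient coding lets a master recover a sum of $k$ partial gradients from $n$ machines, each holding $w$ of them, without waiting for the slowest machines. Halbawi, Azizan-Ruhi, Salehi and Hassibi attained the optimal recovery threshold $f=n-\floor{nw/k}+1$ for all parameters with Reed--Solomon codes. Their scheme uses $n$ distinct field elements and an $O(f^2)$ decoder. We attain the same threshold over fields whose size does not depend on $n$. If $w\le k/5$, every field with at least three elements suffices, and two elements do not suffice in general. For larger loads, a field of size polynomial in $k/(k-w)$ suffices, and size $k/(k-w)$ can be necessary. Our encoding matrices are deterministic and have rank at most $k/w+O(\log f)$. They also let the master stop early. At a fixed load $w/k$ and with independent, identically distributed delays, it waits on average for a bounded number of machines and decodes in $O(\log f)$ operations.
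\end{abstract}

\section{Introduction}
When gradient descent is spread over a cluster, each iteration lasts as long as the slowest machine whose result is needed. Gradient coding \cite{Tandon} reduces this delay through redundancy. Every chunk of data is stored on several machines, and each machine returns one linear combination of its partial gradients. The master recovers the full gradient from any sufficiently large set of responses and ignores the remaining machines, called \emph{stragglers}.

The number of stragglers that a given load can tolerate is known exactly. If the load $w$ divides the number of chunks $k$, plain repetition attains it. Repetition works over any alphabet and is trivial to decode. For general parameters, the known optimal schemes use maximum-distance separable (MDS) codes, and these have two costs. First, the alphabet grows with the cluster. This matters when gradients are quantized and combined in a finite field, as in secure aggregation \cite{You}. Second, the encoding matrix has large rank, so the master must collect and combine a constant fraction of all responses.

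We show that optimal straggler tolerance requires neither cost. We regard each machine as a linear equation and each chunk as a point, so that a set of machines can decode if its equations are inconsistent. We then build the equations recursively. Each step roughly doubles the straggler tolerance and adds a bounded number of variables, which keeps the rank logarithmic. The analysis of a step depends on the earlier steps only through whether one quantity is zero, which keeps the field from growing.

\subsection{Related Work}
Tandon et al.~\cite{Tandon} introduced the problem and bounded the number of tolerable stragglers. They gave the fractional repetition scheme and a randomized cyclic scheme. Our starting point is the work of Halbawi et al.~\cite{Halbawi}, who met the bound deterministically for all $n,k,w$, with a decoder that is quadratic in the recovery threshold. For $k=n$ and $s$ stragglers, Raviv et al.~\cite{Raviv} used cyclic MDS codes to decode in $O(s\log^2s+n\log n)$ operations. Both constructions use $n$ distinct evaluation points.

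Charalambides et al.~\cite{CMH} and, recently, Ou-azzou et al.~\cite{OKB} gave binary schemes with linear-time decoders and no divisibility condition. Their total load is optimal, but in the non-divisible case some machines exceed the optimal load per machine. We know of no earlier scheme that keeps the optimal load per machine, for general parameters, over a field of bounded size.

The average waiting time has also been studied. The batched coupon collector of Li et al.~\cite{Li} waits for about $(k/w)\ln(k/w)$ machines, but gives up the worst-case guarantee. Behrouzi-Far and Soljanin \cite{BS} showed the advantage of evenly replicated disjoint batches. Ozfatura et al.~\cite{OGU} keep the worst-case guarantee and improve the average by coding within clusters. We use such clustering as a first step. Our contribution is the code for the one cluster that repetition cannot handle.

\subsection{Statement of Contributions}
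We improve the main result of \cite{Halbawi} in three ways, keeping its load and its recovery threshold for all parameters.
\begin{enumerate}
\item We make the field size independent of the number of machines. Three elements suffice when each machine holds at most a fifth of the data, and this number cannot be lowered.
\item We reduce the rank to $k/w+O(\log f)$, where $f$ is the recovery threshold. Our online decoder uses $O(1)$ operations per response and $O(\log f)$ further operations.
\item We show that, for randomly ordered responses, the master waits for $O((k/w)\log(2k/w))$ machines on average. When $k\mid nw$, the expected number is within an additive $(k/w)^{o(1)}$ of the best achievable at that load.
\end{enumerate}

Section~\ref{sec:prelim} states the main theorem and the accompanying lower bounds. Section~\ref{sec:construction} constructs the code, Section~\ref{sec:decoding} gives the decoder, and Section~\ref{sec:time} analyzes the waiting time. The longer proofs and the construction for large loads are in the appendix.

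\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
There are $n$ machines and $k$ chunks, whose partial gradients $g_1,\dots,g_k$ are vectors over a field $\FF$. A scheme of \emph{load} $w$ is a matrix $\B\in\FF^{n\times k}$ with at most $w$ nonzero entries in each row. Machine $i$ returns $\sum_j\B_{i,j}g_j$. A set $\mathcal F$ of machines \emph{decodes} if some row vector $\mathbf a$ supported on $\mathcal F$ satisfies $\mathbf a\B=\mathbf 1_{1\times k}$. This \emph{decoding vector} turns their responses into $\sum_jg_j$.

We assume $w<k\le nw$, since $w=k$ is trivial and $nw<k$ is infeasible. Put
\[
d=\floor{\frac{nw}{k}},\qquad f=n-d+1,\qquad m=\frac kw .
\]
The number $m$ need not be an integer. Some chunk is stored on at most $d$ machines, so no scheme decodes from every set of $f-1$ machines \cite{Tandon}. We call a scheme \emph{optimal} if every set of $f$ machines decodes.

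Suppose the machines respond in uniformly random order, and count the responses until every chunk is held by a machine that has responded. Let $K^*$ be the minimum expectation of this count over all assignments of load $w$. No exact scheme waits for fewer than $K^*$ responses on average, and $K^*\ge m$.

Throughout, $C$ denotes an absolute constant that may change between occurrences. All implied constants are absolute, and $[\,\cdot\,]$ denotes the indicator of a condition.

\begin{thm}\label{thm:main}
Let $\FF$ be a finite or infinite field with
\begin{equation}\label{eq:field}
|\FF|\ge 3\quad\text{if } w\le k/5,
\qquad
|\FF|\ge\Big(\frac{2k}{k-w}\Big)^{C}\quad\text{if } w>k/5 .
\end{equation}
There is a deterministic construction of an optimal scheme $\B$ of load $w$ over $\FF$ with the following properties.
\begin{enumerate}
\item[(i)] $\B$ has rank at most $m+O(\log f)$ and at most $m+O\big(\frac{k}{k-w}\log f\big)$ distinct rows.
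\item[(ii)] For every order of the responses, an online decoder stops after $K\le f$ of them. It finds a decoding vector in $O(K+\log f)$ operations in total.
\item[(iii)] If the order is uniformly random, then $\EE K=O(m\log 2m)$ and
\begin{equation}\label{eq:wait}
\EE K\le\frac{nw}{kd}\Big(K^*+e^{C\ln^2(2+\ln m)}\Big).
\end{equation}
\end{enumerate}
If $w\le k/5$, a single matrix with entries in $\{0,\pm1,\pm2\}$ works over every field of characteristic other than $2$, including $\mathbb R$ and $\FF_3$.
\end{thm}

The factor $nw/(kd)$ is always less than $1+1/d$. It equals $1$ when $k\mid nw$, and in particular in the usual setting $k=n$.

\subsection{Computational Trade-offs}
The next proposition limits how far Theorem~\ref{thm:main} can be improved. It is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
Suppose $k\mid nw$, and let $\B$ be any optimal scheme of load $w$ over $\FF$.
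\begin{enumerate}
\item[(a)] If $k$ is odd and $w$ is even, then $|\FF|\ge3$.
\item[(b)] $|\FF|\ge k/(k-w)$.
\item[(c)] If $\B$ has $R$ distinct rows, then $R\ge m$ and $R^{R/2}\ge w/\gcd(k,w)$.
\end{enumerate}
\end{prop}

Thus the first bound in \eqref{eq:field} is sharp, and the second has the correct polynomial form. For $n=k$, $\gcd(n,w)=1$ and $w/k$ bounded away from $0$ and $1$, part (c) gives $R=\Omega(\log f/\log\log f)$. Our scheme has $R=O(\log f)$ in this range.

\section{Code Construction}\label{sec:construction}
\subsection{Codes from Inconsistent Equations}
Take a list of affine forms $\ell_1,\dots,\ell_n$ in some variables over $\FF$, together with $k$ assignments $P_1,\dots,P_k$ of the variables. We call these $k$ assignments the \emph{points} and identify them with the chunks. Both lists may contain repetitions. Set
\[
\B_{i,j}=\ell_i(P_j).
\]
If the equations $\ell_i=0$ for $i\in\mathcal F$ have no common solution, then $\sum_{i\in\mathcal F}a_i\ell_i=1$ for some coefficients $a_i$. Evaluating at the points shows that $\mathbf a$ is a decoding vector. This is the standard duality for span programs \cite{KW}. In particular, the scheme tolerates $d-1$ stragglers if every assignment of the variables makes at least $d$ forms nonzero.

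A form $\ell$ that is nonzero at too many points can be \emph{split}. Divide those points into $r$ sets, each of size $w$ except possibly a smaller last one. Introduce variables $e_1,\dots,e_{r-1}$, where $e_i$ agrees with $\ell$ on the $i$th set and is zero at all other points. Replace $\ell$ by
\[
e_1,\ \dots,\ e_{r-1},\ \ell-e_1-\dots-e_{r-1}.
\]
Each new form is nonzero on exactly one of the sets. Any assignment with $\ell\ne0$ makes at least one of them nonzero.

\subsection{Reduction to a Core}
A \emph{repetition group} consists of $d$ machines that all return the sum of the same $w$ partial gradients. We use $J$ such groups, with disjoint machines and chunks, where
\[
J=m\quad\text{if } w\mid k,\qquad J=\max(0,\floor m-5)\quad\text{otherwise}.
\]
In the first case this is the fractional repetition scheme of \cite{Tandon}. In the second, $k_0=k-Jw$ chunks remain. We give them to a \emph{core} of $n_0=\ceil{dk_0/w}$ machines. Altogether we use $\ceil{dk/w}\le n$ machines, and any others receive zero rows. The core has $5w<k_0<6w$ if $m>5$, and $k_0=k$ if $m<5$.

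\begin{prop}\label{prop:core}
Suppose $w\nmid k$ and \eqref{eq:field} holds. There are $n_0$ forms and $k_0$ points such that:
\begin{enumerate}
\item[(C1)] Each form is nonzero at no more than $w$ points.
\item[(C2)] Every assignment makes at least $d$ forms nonzero.
\item[(C3)] The variables and forms are divided into $O(\log f)$ consecutive levels. Each level has $O(1)$ variables, $O(k/(k-w))$ distinct forms, and an output that is an affine function of its variables. Its forms are affine functions of its variables and of the preceding output.
\item[(C4)] For each real $h\ge1$ there is a sublist of forms, involving $O(\log(h+1))$ variables, of which every assignment makes at least $(1-C/h)d$ nonzero.
\end{enumerate}
\end{prop}

The matrix $\B$ is block diagonal, with the repetition groups and the core along the diagonal. Each part tolerates $d-1$ stragglers, so $\B$ is optimal. The rank of the core is at most one more than its number of variables, so (C3) gives Theorem~\ref{thm:main}(i). Property (C4) is used in Section~\ref{sec:time}.

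\begin{rem}
The rest of this section treats $m>5$. Appendix~\ref{app:general} treats $m<5$ by a similar recursion with a larger step. The constants there are large and have not been optimized.
\end{rem}

\subsection{Blocks and the Doubling Step}
For the rest of this section write $k$ for $k_0$, so that $5w<k<6w$. Fix $\gamma\in\FF\setminus\{0,1\}$, taking $\gamma=-1$ unless the characteristic is $2$.

Storing every chunk $D$ times takes $Dk$ units of load, which usually leaves a machine partly unused. A block records the surplus so that the next level can use it.

\begin{defn}[Block]
A \emph{block of order $D$} consists of a list of forms, $k$ points, and one further affine form $y$, the \emph{output}, such that:
\begin{enumerate}
\item At the points, $y$ is the indicator of a set $Y$, called its \emph{support}.
\item The list has $(Dk+|Y|)/w$ forms, each nonzero at exactly $w$ points.
\item Every assignment makes at least $D+[y\ne0]$ forms of the list nonzero.
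\end{enumerate}
\end{defn}

The empty list with $y=0$ is a block of order $0$. Given a block whose output $x$ has support $X$ with $|X|\le2w$, and given $\mu\in\{1,2\}$, the operation \textsc{Step}$(\mu)$ is defined as follows. List each old form $\mu$ times, keeping the same variables. Introduce new variables $u,v,y,\theta$ and the seven forms
\begin{equation}\label{eq:seven}
\begin{gathered}
u,\qquad v-u,\qquad v-y,\qquad v-\gamma y,\qquad\theta,\\
A_1=1-x-u-\theta,\qquad A_2=1-(\mu-1)x-u-y-\gamma\theta .
\end{gathered}
\end{equation}
Choose $t,\sigma\in\{0,\dots,w-1\}$ with
\begin{equation}\label{eq:cong}
t\equiv k-|X|,\qquad \sigma\equiv k-(\mu-1)|X|+t\pmod w .
\end{equation}
Extend the points to the new variables by Table~\ref{tab:step}, whose first line applies to $X$. Finally, split $A_1$ and $A_2$. The new output is $y$.

\begin{table}[ht]
\centering
$\begin{array}{c|ccccc|ccccc}
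\toprule
\text{number of points}&x&u&v&y&\theta&v-u&v-y&v-\gamma y&A_1&A_2\\
\midrule
|X|&1&0&0&0&0&0&0&0&0&2-\mu\\
\sigma&0&1&0&0&0&-1&0&0&0&0\\
\sigma&0&0&0&1&0&0&-1&-\gamma&1&0\\
w-\sigma&0&1&1&1&0&0&0&1-\gamma&0&-1\\
w-\sigma&0&0&\gamma&1&0&\gamma&\gamma-1&0&1&0\\
t&0&0&0&0&1&0&0&0&0&1-\gamma\\
w-t&0&0&0&0&\gamma^{-1}&0&0&0&1-\gamma^{-1}&0\\
k-|X|-3w&0&0&0&0&0&0&0&0&1&1\\
\bottomrule
\end{array}$
\caption{The points used by \textsc{Step}$(\mu)$ and the values of the new forms.}
\label{tab:step}
\end{table}

\begin{lem}\label{lem:step}
\textsc{Step}$(\mu)$ turns a block of order $D$ with $|X|\le2w$ into a block of order $\mu D+2$ with $|Y|\le2w$.
\end{lem}

\subsection{Building the Encoding Matrix from a Block}
The two steps reach every even order in logarithmically many moves. Algorithm~\ref{alg:core} builds a block of order $d-1$ or $d-2$ and then adds a last level. Lemma~\ref{lem:step} and the correctness of the algorithm are proved in Appendix~\ref{app:correct}.

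\begin{algorithm}[ht]
\caption{\textsc{Core}$(k,w,d)$, for $5w<k<6w$}\label{alg:core}
\begin{algorithmic}
\Function{Block}{$D$}\Comment{$D$ is even}
\State \textbf{if} $D=0$ \textbf{then return} the empty block
\State \textbf{if} $D\equiv2\pmod4$ \textbf{then return} \textsc{Step}$(2)$ applied to \textsc{Block}$((D-2)/2)$
\State \textbf{return} \textsc{Step}$(1)$ applied to \textsc{Block}$(D-2)$
\EndFunction
\State Build \textsc{Block}$(D)$ for the even $D\in\{d-1,d-2\}$, with output $y$ and support $Y$
\If{$d$ is odd}
\State Append the form $1-y$ and split it
\Else
\State $t\gets(k-|Y|)\bmod w$
\State Introduce a variable $\theta$ and choose $w$ points outside $Y$
\State Set $\theta=1$ at $t$ of them, $\theta=\gamma^{-1}$ at the other $w-t$, and $\theta=0$ elsewhere
\State Append the forms $\theta$, $1-y-\theta$, $1-\gamma\theta$ and split the last two
\EndIf
\State \Return the matrix of values of the forms at the points
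\end{algorithmic}
\end{algorithm}

For example, let $n=k=16$, $w=d=3$ and $\gamma=-1$. There is one step, with $t=1$ and $\sigma=2$. Before splitting, the rows are
\[
\begin{array}{c|rrrrrrrrr|c}
u&1&1&0&0&1&0&0&0&0&\mathbf 0_{1\times7}\\
v-u&-1&-1&0&0&0&-1&0&0&0&\mathbf 0_{1\times7}\\
v-y&0&0&-1&-1&0&-2&0&0&0&\mathbf 0_{1\times7}\\
v+y&0&0&1&1&2&0&0&0&0&\mathbf 0_{1\times7}\\
\theta&0&0&0&0&0&0&1&-1&-1&\mathbf 0_{1\times7}\\
A_1&0&0&1&1&0&1&0&2&2&\mathbf 1_{1\times7}\\
A_2&0&0&0&0&-1&0&2&0&0&\mathbf 1_{1\times7}\\
1-y&1&1&0&0&0&0&1&1&1&\mathbf 1_{1\times7}
\end{array}
\]
The last three rows split into $4$, $3$ and $4$ rows of weight $3$. The resulting $16$ machines tolerate any two stragglers, both over $\mathbb R$ and modulo $3$.

\section{Efficient Online Decoding}\label{sec:decoding}
The master stops once it has heard from every repetition group and the equations of the responding core machines are inconsistent. By (C2), this happens after at most $f$ responses. We show how to detect the inconsistency and extract a decoding vector.

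Let the core have $L=O(\log f)$ levels with outputs $y_1,\dots,y_L$, and put $y_0=0$. Let $S_j$ be the set of values of $y_j$ on the common solutions of the received equations in levels $1,\dots,j$, with $S_0=\{0\}$. Each $S_j$ is all of $\FF$, a single value, or empty. The received equations are inconsistent exactly when some $S_j$ is empty.

For each level, the master keeps a maximal linearly independent set of its received forms. This set has size $O(1)$. By (C3), it determines $S_j$ from $S_{j-1}$ through a Gaussian elimination of constant size. When $S_j$ first equals a single value $c_j$, the elimination gives an identity
\begin{equation}\label{eq:cert}
y_j-c_j=\sum_i a_i\ell_i+\kappa\,(y_{j-1}-c_{j-1}),
\end{equation}
which the master stores. The sum runs over the kept forms of level $j$, and the last term is absent if $S_{j-1}=\FF$. When $S_j$ becomes empty, the elimination gives such an identity with $1$ on the left. Substituting the stored identities downwards then writes $1$ as a combination of received forms, in $O(L)$ operations. Adding a coefficient $1$ for one machine from each repetition group completes the decoding vector.

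After a response at level $j$, the master recomputes $S_j$. It moves on to $S_{j+1}$ only if $S_j$ has changed, and so on. Each set changes at most twice, so all this propagation costs $O(L)$ in total. Each response costs a further $O(1)$. Initialization and output cost $O(m+L)$. Since $K\ge m$, this proves Theorem~\ref{thm:main}(ii).

\section{Analysis of Total Computation Time}\label{sec:time}
By (C4), almost all of the core's straggler tolerance comes from forms in a few variables. A few random responses are therefore likely to be inconsistent already. The following results make this precise. They are proved in Appendix~\ref{app:time}.

\begin{lem}\label{lem:tail}
Give the machines independent exponential delays of mean $1$. For $h\ge0$, the probability that the core equations received by time $h/d$ are consistent is at most $\Phi(h)e^{-h}$, where $\Phi(h)=e^{C\ln^2(2+h)}$.
\end{lem}

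For comparison, a single repetition group is still silent at that time with probability $e^{-h}$.

\begin{prop}\label{prop:time}
The scheme satisfies Theorem~\ref{thm:main}(iii). Suppose further that the delays are independent and Pareto distributed, with $\Pr(T_{\rm delay}>t)=(t_0/t)^\xi$ for $t\ge t_0$. If $\xi d\ge2$, the expected delay until the master stops is at most $t_0(Cm)^{1/(\xi d)}$.
\end{prop}

The Pareto model is that of \cite{Halbawi}. Let $\alpha=w/k$, let $N$ be the number of data points, and let $c_g$ and $c_m$ be the times for one sample gradient and one arithmetic operation. For large $n$, that paper estimates the time per iteration of its scheme as
\[
t_0\alpha^{-1/\xi}+c_gN\alpha+c_m(1-\alpha)^2n^2 .
\]
With the same accounting, our expected time is at most
\[
t_0(C/\alpha)^{1/(\xi\floor{\alpha n})}+c_gN\alpha+c_m\,O\big(\alpha^{-1}\log(2/\alpha)+\log n\big).
\]
For fixed $\alpha$, the first term tends to the minimum possible delay $t_0$ as $n\to\infty$.

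\begin{rem}
A better decoder for the Reed--Solomon scheme cannot give this saving. Take $n=k$ and $\gcd(n,w)=1$. The column supports in \cite{Halbawi} are then all the cyclic intervals of length $w$. The $f$ intervals that do not wrap around give independent columns, so the column polynomials span all polynomials of degree less than $f$. A decoding vector must compute the value at $0$ of each such polynomial from values at nonzero points. This takes $f$ values, whichever machines respond.
\end{rem}

\section{Conclusion}
The optimal recovery threshold of gradient coding can be attained over a field whose size is independent of the number of machines. At fixed load, the same codes have logarithmic rank and wait for a bounded number of responses on average. For loads up to $1/5$, the smallest field that serves all parameters has three elements. For larger loads we have determined the field size only up to a polynomial. The largest load up to which $\FF_3$ always suffices lies between $1/5$ and $2/3$, and finding it remains open.

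\appendix
\section{Appendix}

\subsection{Correctness of Algorithm~\ref{alg:core}}\label{app:correct}
Here $k$ denotes the number of core chunks, so $5w<k<6w$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The last line of Table~\ref{tab:step} has $k-|X|-3w>0$ points. By the table, each of the first five forms in \eqref{eq:seven} is nonzero at exactly $w$ points. The output is the indicator of a set $Y$ of size $2w-\sigma$. The forms $A_1$ and $A_2$ are nonzero at
\[
k-|X|-w-t\qquad\text{and}\qquad k-(\mu-1)|X|-2w-\sigma+t
\]
points respectively. Both numbers are positive, and they are multiples of $w$ by \eqref{eq:cong}. After splitting, every form is therefore nonzero at exactly $w$ points. Adding these two numbers to $5w+\mu(Dk+|X|)$ gives $(\mu D+2)k+|Y|$, so the list has the required length.

We claim that every assignment makes at least
\begin{equation}\label{eq:local}
2+[y\ne0]-\mu[x\ne0]
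\end{equation}
of the seven forms nonzero. Since $x$ occurs in only $\mu$ of them, it suffices to prove this for $x=0$. As $\gamma\notin\{0,1\}$, three of the four forms $u,\ v-u,\ v-y,\ v-\gamma y$ can vanish only if $u=v=y=0$. There are three cases.
\begin{itemize}
\item If $y\ne0$, at least two of these four forms are nonzero. At least one of $\theta,A_1,A_2$ is also nonzero, because $A_1-A_2=y+(\gamma-1)\theta$.
\item If $y=0$ and $u\ne0$, again at least two of the four are nonzero.
\item If $y=u=0$, the last three forms equal $\theta$, $1-\theta$ and $1-\gamma\theta$. At most one of them vanishes.
\end{itemize}
This proves the claim. The old forms contribute at least $\mu D+\mu[x\ne0]$ nonzero values, and splitting cannot lower the count. Together with \eqref{eq:local}, this gives at least $\mu D+2+[y\ne0]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core} for $m>5$]
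By Lemma~\ref{lem:step}, \textsc{Block}$(D)$ is a block of order $D$ with $|Y|\le2w$.

Suppose $d$ is odd. The added form is nonzero at $k-|Y|$ points. Every assignment makes at least $D+[y\ne0]+[y\ne1]\ge d$ forms nonzero.

Suppose $d$ is even. The three added forms are nonzero at $w$, $k-|Y|-t$ and $k-w+t$ points, and the second number is a multiple of $w$. If $y=0$, at least two of these forms are nonzero. If $y\ne0$, the block contributes at least $D+1$, and one of $\theta$, $1-\gamma\theta$ is nonzero.

Thus (C2) holds in both cases. In both cases the matrix has exactly $dk$ nonzero entries, and every row has weight $w$ except possibly one lighter nonzero row. Hence there are $\ceil{dk/w}$ forms and (C1) holds.

Put $D_0=D$. While $D_j>0$, let $D_{j+1}$ be the even number with $D_j\in\{2D_{j+1}+2,\ 2D_{j+1}+4\}$. Passing from $D_{j+1}$ to $D_j$ takes one doubling step and at most one other step. Each step forms a level, and the closing forms make a last level with output $0$. A split produces at most six forms, so each level has $O(1)$ variables and distinct forms. There are $O(\log(d+1))$ levels, and $d<f$ because $m>5$. This gives (C3).

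For (C4), if $D<h$ take all the forms. Otherwise take the last $j$ with $D_j\ge h$. Then $D_j<2h+4$, so \textsc{Block}$(D_j)$ has $O(\log(h+1))$ variables. Its list occurs $2^j$ times in the core. The inequalities $D_i+4\le2(D_{i+1}+4)$ give $d\le2^j(D_j+4)$. Among these copies, every assignment therefore makes at least
\[
2^jD_j\ge\frac{D_j}{D_j+4}\,d\ge\Big(1-\frac4h\Big)d
\]
forms nonzero.
\end{proof}

For $\gamma=-1$, all values in Table~\ref{tab:step} and in the last level lie in $\{0,\pm1,\pm2\}$. Splitting creates no new nonzero values. The construction is then the same over every field of characteristic other than $2$, which proves the last sentence of Theorem~\ref{thm:main}.

\subsection{General Construction}\label{app:general}
Now let $m<5$, so the core has all $k$ chunks. Put
\[
b=k-w,\qquad c=\min(w,b),\qquad z_0=700 .
\]
Then $0<b<4w$, and each form of a block must vanish at exactly $b$ points. The following lemma replaces Lemma~\ref{lem:step}. It uses the cyclic masks and Reed--Solomon codewords of \cite{Halbawi}, at a length independent of $n$. It also uses a generic choice of entries with a prescribed zero pattern, a standard device for MDS codes with constrained supports \cite{Dau}.

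\begin{lem}\label{lem:general}
Consider a block of order $D$ whose output $x$ has support $X$ with $|X|<c$. Let $z\ge z_0$ and $\nu$ be integers with $0\le zk+2|X|-\nu b<c$, and suppose $|\FF|>(2\nu+1)^z+\nu$. By listing the old forms twice and adding one level with $\nu$ forms and fewer than $z$ variables, one obtains a block of order $2D+\nu-z$ with
\begin{equation}\label{eq:Y}
|Y|=zk+2|X|-\nu b .
\end{equation}
\end{lem}

\begin{proof}
We first prescribe the zeros of the $\nu$ new rows, then choose the forms, and finally check all assignments.

\emph{Classes of chunks.} Put $t=\max(0,\floor{w/b}-1)$ and $w_0=w-tb$. Then $c\le w_0<2b$, so $1/4<w_0/b<2$. Partition the chunks into a set $W_0\supseteq X$ of size $w_0$ and sets $W_1,\dots,W_t,G$ of size $b$. Order $W_0$ with $X$ first, and let $Y$ be its initial segment of size \eqref{eq:Y}. Cut $W_0$ into at most eight intervals of length at most $\ceil{b/4}$, and also cut at the ends of $X$ and $Y$. This gives at most ten intervals. We call these intervals and the sets $W_1,\dots,W_t$ the \emph{classes}.

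\emph{Zeros on the classes.} Assigning a class to a row means that the row will vanish on it. The rows are of five kinds:
\begin{itemize}
\item $16$ \emph{guard} rows, with no class assigned;
\item $2$ \emph{input} rows, with no class assigned;
\item for each $1\le j\le t$, $z$ rows assigned only $W_j$;
\item for each interval, $16$ rows assigned only that interval;
\item the remaining $\nu_1$ rows, called the \emph{pool}.
\end{itemize}
By \eqref{eq:Y}, $\nu\ge zk/b-1$, so $\nu_1\ge zw_0/b+z-179$. Since $z\ge700$ and $1/4<w_0/b<2$, it follows that
\[
\nu_1\ge z-16\qquad\text{and}\qquad\nu_1\ge\frac{4zw_0}{3b}.
\]
Take the intervals $I$ in turn. Assign $I$ to the $z-16-[I\subseteq Y]$ pool rows that have received the fewest chunks so far. The numbers of chunks received by two pool rows then never differ by more than $\ceil{b/4}$. Their final average is at most $zw_0/\nu_1\le3b/4$. Each is therefore less than $b+1$, and so at most $b$. Every class $I$ is now assigned to exactly $z-[I\subseteq Y]$ rows.

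\emph{Zeros on $G$.} The guard rows will vanish on all of $G$. For an input row put $r_i=b-|X|$. For any other non-guard row, let $r_i$ be $b$ minus the number of chunks assigned to it. Then $0\le r_i\le b$. With $\rho=z-16$, equation \eqref{eq:Y} gives
\[
\sum_ir_i=(\nu-16)b-(zw-|Y|+2|X|)=\rho b .
\]
Go around $G$ cyclically, giving the next $r_i$ chunks to row $i$. Each chunk of $G$ is given to exactly $\rho$ distinct non-guard rows.

\emph{Points.} Let $V$ be the space of pairs $(Q,\mathbf s)$, where $Q\in\FF[T]$ has degree at most $\rho$ and $\mathbf s\in\FF^{12}$. Its dimension is $\rho+13$. Give the non-guard rows distinct elements $\beta_i\in\FF$. For such a row put $\varepsilon_i(Q,\mathbf s)=Q(\beta_i)$, and for a guard row put $\varepsilon_i=0$.

A chunk of $G$ gets the point $(\prod_i(T-\beta_i),\mathbf 0)$, where the product runs over its $\rho$ rows. A chunk in a class $I$ gets the point $(0,\mathbf s_I)$. For the intervals, the $\mathbf s_I$ are distinct vectors among the first ten standard basis vectors. For $W_1,\dots,W_t$, they are $(0,\dots,0,1,\omega_j)$ with distinct $\omega_j\in\FF$.

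Let $\chi(\mathbf s)$ be the sum of the first eleven coordinates, so that $\chi(\mathbf s_I)=1$ for each class. All points lie in the affine hyperplane on which $\chi(\mathbf s)$ and the coefficient of $T^\rho$ in $Q$ add up to $1$. The new variables are $\rho+12$ affine coordinates on this hyperplane. In particular, every assignment is a nonzero element of $V$. Let $y$ be the sum of the coordinates of $\mathbf s$ that belong to intervals in $Y$. At the points, $y$ is the indicator of $Y$.

\emph{Forms.} An input row has the form $\ell_i=\varepsilon_i+\chi-x$. For any other row, let $U_i\subseteq\FF^{12}$ be the span of the vectors $\mathbf s_I$ of its assigned classes. Note that $\mathbf s_I\in U_i$ only if $I$ is assigned to row $i$. We choose $\ell_i$ from the affine space
\[
\mathcal A_i=\{\varepsilon_i+\lambda:\ \lambda\text{ is a linear function of }\mathbf s\text{ vanishing on }U_i\}.
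\]
Treat the non-input rows in order. Let $\mathcal L_i$ consist of all the $\varepsilon_j$ and the non-input forms chosen earlier. We impose two requirements:
\begin{enumerate}
\item[(R1)] $\ell_i(0,\mathbf s_I)\ne0$ for each class $I$ not assigned to row $i$.
\item[(R2)] If a subspace spanned by members of $\mathcal L_i$ does not contain $\mathcal A_i$, then it does not contain $\ell_i$.
\end{enumerate}
There are at most $\nu$ classes. Also $|\mathcal L_i|\le2\nu$ and $\dim V<z$. The requirements thus exclude at most $\nu+(2\nu+1)^z$ proper affine subspaces of $\mathcal A_i$. In a coordinate grid with $M$ field elements per side, a proper affine subspace contains at most a fraction $1/M$ of the grid. By the assumption on $|\FF|$, a valid choice exists and can be found by searching such a grid.

Each new form now vanishes at exactly $b$ points. For an input row, these are the points of $X$ and $b-|X|$ points of $G$.

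\emph{Arbitrary assignments.} Replace $x$ by $0$ in the two input forms. We claim that at most $z-[y\ne0]$ new forms vanish at any nonzero $\phi=(Q,\mathbf s)\in V$.

Call a non-input row that vanishes at $\phi$ \emph{structural} if $\mathbf s\in U_i$, and \emph{accidental} otherwise. For an accidental row, some member of $\mathcal A_i$ is nonzero at $\phi$. By (R2), $\ell_i$ is then outside the span of the members of $\mathcal L_i$ that vanish at $\phi$. The linear functionals vanishing at $\phi$ form a space of dimension $\rho+12$. Consequently,
\begin{equation}\label{eq:acc}
\#\{\text{accidental rows}\}+\dim\operatorname{span}\{\varepsilon_j:\varepsilon_j(\phi)=0\}\le\rho+12 .
\end{equation}
There are four cases.
\begin{itemize}
\item $\mathbf s=\mathbf 0$. Then $y=0$ and $Q\ne0$. The $16$ guard rows vanish, and at most $\rho$ others do. The total is at most $z$.
\item $\mathbf s\ne\mathbf 0$ and $Q\ne0$. A structural row is not a guard row, and it has $Q(\beta_i)=0$. There are at most $\rho$ such rows, so their evaluations $\varepsilon_i$ are independent. By \eqref{eq:acc}, at most $\rho+12$ non-input rows vanish. The total is at most $\rho+14<z$.
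\item $Q=0$ and $\mathbf s$ is a nonzero multiple of some $\mathbf s_I$. By (R1), exactly the $z-[I\subseteq Y]$ rows assigned $I$ vanish. Here $y\ne0$ exactly when $I\subseteq Y$.
\item $Q=0$ and $\mathbf s$ is not a multiple of any $\mathbf s_I$. All $\varepsilon_j$ vanish at $\phi$, and they span a space of dimension $\rho+1$. By \eqref{eq:acc}, at most $11$ rows are accidental. A structural row must be a pool row assigned every interval whose coordinate in $\mathbf s$ is nonzero, and there must be such an interval. Hence at most $z-16$ rows are structural. The total is at most $z-16+11+2<z$.
\end{itemize}
This proves the claim.

Restoring $x$ affects only two forms. So at least $\nu-z+[y\ne0]-2[x\ne0]$ new forms are nonzero. The old forms, listed twice, contribute at least $2D+2[x\ne0]$. The total is at least $2D+\nu-z+[y\ne0]$. Finally, \eqref{eq:Y} gives $2(Dk+|X|)+\nu w=(2D+\nu-z)k+|Y|$, so the list has the required length.
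\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core} for $m<5$]
Put $Z_0=\ceil{db/w}$. Then $n_0=d+Z_0$, $n_0b\le Z_0k$ and $Z_0<f$.

If $Z_0<z_0$, we use a single Reed--Solomon level, as in \cite{Halbawi}. The variables are the coefficients of a monic polynomial of degree $Z_0$. The forms are its values at $n_0\le z_0k/b$ distinct field elements, so at most $Z_0$ of them vanish together. Go around the chunks cyclically, giving $b$ to each row. Each chunk is given to at most $Z_0$ rows, and its point is a monic polynomial with the corresponding roots. All four properties follow, with the whole list used in (C4).

Suppose now that $Z_0\ge z_0$. Call an integer $Z\ge0$ \emph{good} if $Zk\bmod b<c$. If $b\le w$, every $Z$ is good. If $w<b$, the good integers are the numbers $\ceil{ib/w}$ for $i\ge0$, and consecutive ones differ by at most $4$. In both cases $Z_0$ is good.

For each good $Z\ge z_0$ we build a block with $\nu(Z)=\floor{Zk/b}$ forms, order $\nu(Z)-Z=\floor{Zw/b}$, and $|Y|=Zk\bmod b$. If $Z<3z_0+8$, apply Lemma~\ref{lem:general} to the empty block with $z=Z$ and $\nu=\nu(Z)$. Otherwise, let $Z'$ be the largest good integer not exceeding $(Z-z_0)/2$. Then $Z'\ge z_0$ and $z_0\le Z-2Z'\le z_0+7$. Apply the lemma to the block for $Z'$, with $z=Z-2Z'$ and $\nu=\nu(Z)-2\nu(Z')$. Every application has $z=O(1)$ and $\nu=O(k/b)$. Its field condition therefore follows from \eqref{eq:field} for a suitable absolute $C$.

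The block for $Z_0$ has $\nu(Z_0)-n_0=\floor{Z_0w/b}-d$ surplus forms. This number is nonnegative and less than $w/b$. The last level has at least $z_0k/b-1>w/b$ forms, so we delete the surplus from that level. At most $Z_0$ of the remaining $n_0$ forms vanish together. This gives (C1) and (C2). There are $O(\log Z_0)$ levels, which gives (C3).

For (C4), let $Z_0>Z_1>\cdots$ be the values visited by the recursion. If no $Z_j$ with $j\ge1$ is at least $h$, then $Z_0=O(h)$ and we take all forms. Otherwise take the last $j\ge1$ with $Z_j\ge h$. Then $Z_j=O(h)$, so its block has $O(\log(h+1))$ variables. That block occurs $2^j$ times, and $Z_0\le2^j(Z_j+z_0+7)$. Using $w/b>1/4$ and $w/b\ge d/Z_0$, the number of nonzero forms in these copies is at least
\[
2^j\floor{\frac{Z_jw}{b}}\ge2^j(Z_j-4)\frac wb\ge\frac{Z_j-4}{Z_j+z_0+7}\,d\ge\Big(1-\frac{z_0+11}{h}\Big)d.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
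Let $\mathbf u\in\FF^k$ have coordinate sum $1$. Then $\B\mathbf u$ has at least $d$ nonzero entries. Otherwise it would vanish on $f$ rows, and their decoding vector would give $0=\mathbf a\B\mathbf u=1$. In particular, each column has weight at least $d$. Since $kd=nw$, every column has weight exactly $d$ and every row has weight exactly $w$.

(a) Over $\FF_2$, take $\mathbf u$ to be the all-one vector. Its sum is $1$ because $k$ is odd. But $\B\mathbf u=\mathbf 0$ because $w$ is even, a contradiction.

(b) We use Plotkin's averaging argument. Let $\FF$ be finite and let $\mathbf u$ be uniform among the vectors with sum $1$. Each entry of $\B\mathbf u$ is an affine function of $\mathbf u$ that vanishes somewhere, since $w<k$. It therefore vanishes with probability at least $1/|\FF|$. Hence $n/|\FF|\le n-d=n(k-w)/k$.

(c) The row supports cover all chunks, so $R\ge m$. Let $\mathbf M\in\{0,1\}^{R\times k}$ record the supports of the distinct rows. The system $\mathbf r\mathbf M=\mathbf 1_{1\times k}$ has a rational solution, given by the row multiplicities divided by $d$. Summing over the columns shows that every solution has $\sum_ir_i=k/w$. Take a solution supported on rows of $\mathbf M$ that are linearly independent over $\mathbb Q$. By Cramer's rule, a nonzero minor of $\mathbf M$ is a common denominator of its entries. This minor is divisible by $w/\gcd(k,w)$. By Hadamard's inequality, its absolute value is at most $R^{R/2}$. \qed

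\subsection{Proofs of Lemma~\ref{lem:tail} and Proposition~\ref{prop:time}}\label{app:time}
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $C_0\ge1$ be the constant in (C4). For $h\le C_0$ the bound holds once the constant in $\Phi$ is large enough, so assume $h>C_0$. Use only the sublist from (C4). It has $\rho=O(\log(h+1))$ variables, and every assignment violates at least $\lambda=(1-C_0/h)d$ of its equations.

While the received equations of this sublist are consistent, fix a solution of them. At least $\lambda$ machines have equations that this solution violates, and none of them has responded. By memorylessness, the wait for the first of them is conditionally exponential with rate at least $\lambda$. Once it responds, the affine space of solutions is strictly smaller than when we fixed the solution. After at most $\rho+1$ such rounds that space is empty. The time to inconsistency is thus stochastically dominated by a sum of $\rho+1$ independent exponentials of rate $\lambda$. It exceeds $h/d$ with probability at most
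\[
e^{-(h-C_0)}\sum_{i=0}^{\rho}\frac{(h-C_0)^i}{i!}\le e^{C_0-h}(1+h)^\rho\le\Phi(h)e^{-h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Consider any stopping condition that depends monotonically on the set of responding machines. Let $F(p)$ be the probability that it fails when each machine is absent independently with probability $p$. Then $F(p)=\sum_i\binom ni(1-p)^ip^{n-i}\Pr(K>i)$. Integrating gives
\begin{equation}\label{eq:beta}
\EE K=(n+1)\int_0^1F(p)\,dp .
\end{equation}
Write $\eta=nw/(kd)$, so that $1\le\eta<2$ and $(n+1)/d\le2\eta m$.

\emph{A lower bound on $K^*$.} We use Finner's inequality \cite{Finner} (see also \cite{GLSS}) in the following form. If events $E_1,\dots,E_k$ are determined by independent variables, and each variable affects at most $w$ of the events, then $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/w}$.

Take any assignment of load $w$ in which chunk $j$ is stored $d_j\ge1$ times. The mean of the $d_j$ is at most $\eta d$, and $\ln(1-p^x)$ is concave and increasing in $x>0$. All chunks are therefore covered with probability at most $\prod_j(1-p^{d_j})^{1/w}\le(1-p^{\eta d})^m$. Substituting $p=e^{-h/(\eta d)}$ in \eqref{eq:beta} and using $\eta\ge1$ gives
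\begin{equation}\label{eq:Kstar}
\eta K^*\ge\frac{n+1}{d}\int_0^\infty\big(1-(1-e^{-h})^m\big)e^{-h/d}\,dh .
\end{equation}

\emph{Our scheme.} Put $p=e^{-h/d}$. The repetition groups and the core are independent, so Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:fail}
F(p)\le\big(1-(1-e^{-h})^J\big)+(1-e^{-h})^Je^{-h}\Phi(h).
\end{equation}
The second term is absent when there is no core.

Since $J\le m$, the first term contributes at most $\eta K^*$ to \eqref{eq:beta}, by \eqref{eq:Kstar}. Its contribution is also at most $\frac{n+1}{d}\sum_{i=1}^J1/i=O(m\log2m)$.

When there is a core, $m/6\le J+1\le m$. Let $H$ be the maximum of $J+1$ independent exponentials of mean $1$. The second term contributes at most
\[
\frac{n+1}{d}\int_0^\infty(1-e^{-h})^Je^{-h}\Phi(h)\,dh=\frac{n+1}{d(J+1)}\,\EE\Phi(H)\le12\eta\,\EE\Phi(H).
\]
For $r\ge0$ we have $\Pr(H>\ln m+r)\le e^{-r}$ and $\ln(2+\ln m+r)\le\ln(2+\ln m)+\ln(1+r)$. With $C$ the constant in $\Phi$, it follows that
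\[
\EE\Phi(H)\le e^{2C\ln^2(2+\ln m)}\int_0^\infty e^{2C\ln^2(1+r)-r}\,dr .
\]
The integral is an absolute constant, which proves \eqref{eq:wait}. The right side is also $O(m)$, so $\EE K=O(m\log2m)$.

\emph{Pareto delays.} If $E$ is exponential with mean $1$, then $t_0e^{E/\xi}$ has the stated Pareto distribution. Let $\tau$ be the stopping time under exponential delays. The corresponding Pareto delay is $t_0e^{\tau/\xi}$. By \eqref{eq:fail}, $\Pr(d\tau>h)\le\min(1,me^{-h})+\Phi(h)e^{-h}$. Therefore
\[
\EE e^{d\tau/2}=1+\frac12\int_0^\infty e^{h/2}\Pr(d\tau>h)\,dh\le2\sqrt m+O(1)\le\sqrt{Cm}.
\]
Since $2/(\xi d)\le1$, Jensen's inequality gives $\EE e^{\tau/\xi}\le(Cm)^{1/(\xi d)}$.
\end{proof}

\end{document}
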